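# Principal Component Projection by Majority Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

Frostig, Musco, Musco and Sidford proved that $O(\gamma^{-2}\log(1/\epsilon))$ approximate ridge regressions suffice to project a vector onto the top principal components of a matrix with spectral gap $\gamma$. We give a short, elementary proof of their theorem. It applies to their algorithm, at their solver accuracy, and includes rounding errors.

We read the algorithm as a vote. After $k$ rounds it has replaced each eigenvalue $x$ of the ridge operator by the probability that $2k+1$ coins of bias $x$ show a majority of heads. Counting outcomes then proves convergence. Because the result is a probability, the $k$-th update has size at most $1/(2k+2)$, which is small enough for the algorithm's own damping to absorb each new error.

## 1 Introduction

Many tasks in data analysis use the leading principal components of a matrix only in order to project onto them. Frostig, Musco, Musco and Sidford [FMMS16] showed that the components can then be bypassed: a three-line loop around a ridge regression solver computes the projection, however many components there are. Their analysis is much longer than the loop, which suggests a question:

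> *Is there an explanation of this algorithm that is as simple as the algorithm?*

We give one. Its core is a counting lemma about coin tosses and an induction on the errors.

### 1.1 Motivation: projection with an inexact solver

Let $\mathbf A\in\mathbb R^{n\times d}$, and let $\mathbf P$ be the orthogonal projection onto the eigenvectors of $\mathbf A^\top\mathbf A$ with eigenvalue at least $\lambda$. We want $\mathbf P\mathbf y$ for a given $\mathbf y$, and our tool is a routine that approximately applies $(\mathbf A^\top\mathbf A+\lambda\mathbf I)^{-1}$. A proof has to show that the ideal iteration converges and that the errors of the routine do not build up. We derive both facts from one description of the iterates.

### 1.2 A first approximation: one coin toss

As observed in [FMMS16], one ridge regression applies the matrix
$$\mathbf B=(\mathbf A^\top\mathbf A+\lambda\mathbf I)^{-1}\mathbf A^\top\mathbf A .$$
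Its eigenvalues lie in $[0,1]$. They are at least $1/2$ on the directions that $\mathbf P$ keeps and below $1/2$ on those it removes.

Think of each eigenvalue as the bias of a coin. To apply $\mathbf P$ is to decide which way each coin leans. The matrix $\mathbf B$ decides from a single toss, and the natural improvement is to take the majority of many tosses.

### 1.3 Main result: from majority vote to projection

The algorithm of [FMMS16] computes exactly this majority, adding two tosses per round. We use this to prove their main theorem.

**Theorem 1.1** ([FMMS16, Theorems 1.2 and 3.2]). *Suppose $\mathbf A^\top\mathbf A$ has spectral gap $\gamma$ around $\lambda$. For every $\mathbf y\in\mathbb R^d$, the output $\mathbf x$ of Algorithm 1 satisfies $\|\mathbf x-\mathbf P\mathbf y\|_2\le\epsilon\|\mathbf y\|_2$, and it is computed with $O(\gamma^{-2}\log(1/\epsilon))$ approximate applications of $(\mathbf A^\top\mathbf A+\lambda\mathbf I)^{-1}$.*

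Theorem 3.2 is the precise statement, with explicit constants, failure probability and precision. Its proof uses no outside result beyond the spectral theorem.

### 1.4 Related work

The closest work is [FMMS16], which contains the simplest earlier proof that we know. Both algorithms below and the reduction in Section 3 are theirs. Their analysis has four further steps:

1. The Taylor series of $x^{-1/2}$ yields a convergent expansion of the sign function (their Lemma 5.1).
2. An estimate of the coefficients bounds the tail of this expansion (Lemma 5.3 and Corollary 5.4).
3. An auxiliary iteration for the sign function is stable (Lemma 5.6).
4. This stability transfers to the actual algorithm (Lemma 5.7).

Our proof needs no infinite series, coefficient asymptotics or auxiliary iteration. It also fills a gap in step 3. With solver error $\eta$, that argument bounds the error of the $k$-th update by $O(k\eta)$ and asserts the same bound for the sum of $k$ updates. Adding the individual bounds gives only $O(k^2\eta)$, which would call for a more accurate solver. We show that every update has error $O(\eta)$, so the asserted bound is true.

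Later papers obtain faster algorithms with heavier tools. Allen-Zhu and Li [AL17] reduce the number of calls to $\tilde O(\gamma^{-1})$, using Chebyshev interpolation of analytic functions and an inexact Clenshaw recurrence. Farnham, Shen and Suter [FSS19] build on that analysis. Musco, Musco and Sidford [MMS18] reach a similar bound through Paige's finite precision theory of the Lanczos method. Jin and Sidford [JS19] use Zolotarev's rational functions and a different solver. We do not reprove these improvements.

The facts we use about coins are classical. Majority voting among biased voters goes back to Condorcet [Con85], and the majority polynomial is a standard amplifier in complexity theory (see, e.g., [DGJSV10]). Identity (5) and its two-toss proof appear in Telgarsky [Tel09, Lemma 2.1], who also relates it to the binomial series. Lemma 5.1(c) is the textbook count behind error reduction for randomized algorithms. Lemma 5.2 of [FMMS16] gives an integral form of the same polynomial, but does not interpret it as a probability or use it in the proof. What we add is the use of this interpretation to analyze the algorithm, and the error induction (7).

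### 1.5 Paper layout

- **Section 2:** Notation and the error model.
- **Section 3:** The algorithm, and the main theorem deduced from one lemma.
- **Section 4:** A short proof of the regression corollary, which the main theorem does not need.
- **Section 5:** The proof of the lemma.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\mathbf x\|_{\mathbf M}=\sqrt{\mathbf x^\top\mathbf M\mathbf x}$. Throughout, $0<\lambda\le\|\mathbf A\|^2$ and $\epsilon,\delta\in(0,1)$. Set $\mathbf H=\mathbf A^\top\mathbf A+\lambda\mathbf I$ and $\kappa=\|\mathbf A\|^2/\lambda$.

**Matrix functions.** For symmetric $\mathbf S$, the matrix $f(\mathbf S)$ is obtained by applying $f$ to the eigenvalues. Thus $\|f(\mathbf S)\|$ is the maximum of $|f|$ on the spectrum. Let $\operatorname{step}(x)$ be $1$ for $x\ge1/2$ and $0$ otherwise. An eigenvalue $\mu$ of $\mathbf A^\top\mathbf A$ becomes the eigenvalue $\mu/(\mu+\lambda)$ of $\mathbf B$, so $\mathbf P=\operatorname{step}(\mathbf B)$.

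**Spectral gap.** For $0<\gamma<1/4$, the gap hypothesis is
$$|\mu-\lambda|\ge4\gamma\max(\mu,\lambda)\quad\text{for every eigenvalue }\mu\text{ of }\mathbf A^\top\mathbf A. \tag{1}$$
This restates the condition $\sigma_{k+1}^2/(1-4\gamma)\le\lambda\le(1-4\gamma)\sigma_k^2$ that [FMMS16] place on the singular values of $\mathbf A$.

**Ridge regression.** The solver is a black box. For any $\mathbf v$, a call with accuracy $\epsilon'$ and failure rate $\delta'$ satisfies
$$\|\mathrm{ridge}(\mathbf v)-\mathbf H^{-1}\mathbf v\|_{\mathbf H}\le\epsilon'\|\mathbf v\|_{\mathbf H^{-1}} \tag{2}$$
with probability at least $1-\delta'$. As in [FMMS16], forming a right-hand side such as $\mathbf A^\top\mathbf A\mathbf x$ counts as part of the call.

**Rounding.** Arithmetic has *precision $\eta$* if every vector sum, difference or scalar multiple with true value $\mathbf v$ is returned with error at most $\eta\|\mathbf v\|$. In the standard floating point model, $\log_2(1/\eta)+O(1)$ bits suffice.

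## 3 From majority vote to principal component projection

For $x\in[0,1]$, define the polynomial
$$m_k(x)=\Pr\big[\text{heads wins a majority of }2k+1\text{ independent tosses, each heads with probability }x\big].$$

### 3.1 Computing the majority polynomial

The following lemma is proved in Section 5. The procedure $\mathcal A$ need not be linear or deterministic.

**Lemma 3.1** (Majority iteration). *Let $\mathbf S$ be symmetric with eigenvalues in $[0,1]$, and let $(q+1)\eta\le1/100$. Suppose that every call to $\mathcal A$ satisfies $\|\mathcal A(\mathbf x)-\mathbf S\mathbf x\|\le\eta\|\mathbf x\|$. Using arithmetic of precision $\eta$, compute $\mathbf s_0=\mathcal A(\mathbf y)$, $\mathbf w_0=\mathbf s_0-\frac12\mathbf y$, and*
$$\mathbf w_{k+1}=4\cdot\frac{2k+1}{2k+2}\,\mathcal A\big(\mathbf w_k-\mathcal A(\mathbf w_k)\big),\qquad \mathbf s_{k+1}=\mathbf s_k+\mathbf w_{k+1}.$$
*Then*
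$$\|\mathbf s_q-m_q(\mathbf S)\mathbf y\|\le50(q+1)\eta\,\|\mathbf y\|. \tag{3}$$
*If every eigenvalue of $\mathbf S$ is at distance at least $\gamma$ from $1/2$, then also*
$$\|m_q(\mathbf S)-\operatorname{step}(\mathbf S)\|\le\tfrac12e^{-4\gamma^2q}. \tag{4}$$

Algorithm 1 runs this iteration with $\mathbf S=\mathbf B$. It is Algorithm 1 of [FMMS16], except that we round $q$ up and divide $\delta$ by the exact number of calls, $2q+1$, in place of $2q$.

> **Algorithm 1** (pc-proj). *Input:* $\mathbf A,\mathbf y,\lambda,\gamma,\epsilon,\delta$.
>
> 1. Set $q=\lceil c_1\gamma^{-2}\ln(1/\epsilon)\rceil$, $\ \epsilon'=\epsilon^2\gamma^2/(c_2\sqrt\kappa)$ and $\delta'=\delta/(2q+1)$.
> 2. Set $\mathbf s:=\mathrm{ridge}(\mathbf A^\top\mathbf A\mathbf y)$ and $\mathbf w:=\mathbf s-\frac12\mathbf y$.
> 3. For $k=0,\dots,q-1$:
>    - $\mathbf t:=\mathbf w-\mathrm{ridge}(\mathbf A^\top\mathbf A\mathbf w)$
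>    - $\mathbf w:=4\cdot\frac{2k+1}{2k+2}\,\mathrm{ridge}(\mathbf A^\top\mathbf A\mathbf t)$
>    - $\mathbf s:=\mathbf s+\mathbf w$
> 4. Return $\mathbf s$.

**Theorem 3.2.** *Assume (1), and fix constants $c_1\ge1$ and $c_2\ge100c_1$. Run Algorithm 1 with precision $\eta=\epsilon^2\gamma^2/c_2$, that is, with $O(\log(1/\epsilon\gamma))$ bits. It makes $2q+1=O(\gamma^{-2}\log(1/\epsilon))$ ridge regression calls, and with probability at least $1-\delta$,*
$$\|\mathbf s-\mathbf P\mathbf y\|\le\epsilon\|\mathbf y\|.$$

*Proof.* By a union bound, all calls satisfy (2) with probability at least $1-\delta$. On this event we check the hypotheses of Lemma 3.1 for $\mathbf S=\mathbf B$ and $\mathcal A(\mathbf x)=\mathrm{ridge}(\mathbf A^\top\mathbf A\mathbf x)$.

We have $\mathbf H\succeq\lambda\mathbf I$, and $\mu^2/(\mu+\lambda)\le\|\mathbf A\|^2$ for each eigenvalue $\mu$ of $\mathbf A^\top\mathbf A$. Hence
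$$\|\mathcal A(\mathbf x)-\mathbf B\mathbf x\|\le\frac{\epsilon'}{\sqrt\lambda}\|\mathbf A^\top\mathbf A\mathbf x\|_{\mathbf H^{-1}}\le\epsilon'\sqrt\kappa\,\|\mathbf x\|=\eta\|\mathbf x\|.$$
By (1), the eigenvalues of $\mathbf B$ satisfy
$$\Big|\frac{\mu}{\mu+\lambda}-\frac12\Big|=\frac{|\mu-\lambda|}{2(\mu+\lambda)}\ge\gamma .$$
Since $\epsilon\ln(1/\epsilon)\le1/2$ and $2\epsilon\gamma^2\le1/2$,
$$(q+1)\eta\le\frac{\epsilon}{c_2}\big(c_1\epsilon\ln(1/\epsilon)+2\epsilon\gamma^2\big)\le\frac{\epsilon}{100}.$$
So the lemma applies. The right side of (3) is at most $\frac\epsilon2\|\mathbf y\|$, and that of (4) is at most $\frac\epsilon2$. As $\operatorname{step}(\mathbf B)=\mathbf P$, the triangle inequality finishes the proof. ∎

The number of calls and their accuracy are those of [FMMS16], so substituting any solver, deterministic or stochastic, gives the same running time as there. For example, accelerated gradient descent [Nes83] achieves (2) in time $O(\operatorname{nnz}(\mathbf A)\sqrt\kappa\log(1/\epsilon'))$, where $\operatorname{nnz}$ counts nonzero entries. The total is then $O(\operatorname{nnz}(\mathbf A)\sqrt\kappa\,\gamma^{-2}\log(1/\epsilon)\log(\kappa/\epsilon\gamma))$.

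### 3.2 When there is no gap

Inequality (3) does not use (1). For every $\mathbf A$, the output is therefore within $\frac\epsilon2\|\mathbf y\|$ of $m_q(\mathbf B)\mathbf y$ with probability at least $1-\delta$. The matrix $m_q(\mathbf B)$ scales each principal direction by a probability, so directions near the threshold are partly kept and never amplified. This recovers the soft projection behavior discussed in [FMMS16] and [AL17].

## 4 From projection to regression

Principal component regression asks for $\mathbf x^*=(\mathbf A\mathbf P)^\dagger\mathbf b$, where $\dagger$ is the pseudoinverse. The reduction of [FMMS16] also has a short analysis, because it is a fixed point iteration for $\mathbf x^*$.

> **Algorithm 2** (ridge-pcr). *Input:* $\mathbf A,\mathbf b,\lambda,\gamma,\epsilon,\delta$.
>
> 1. Set $q=\lceil c_3\ln(\kappa/\epsilon)\rceil$, $\ \epsilon'=\epsilon/(c_4q^2\sqrt\kappa)$ and $\delta'=\delta/(2q+2)$.
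> 2. Let $\mathbf y$ be the output of Algorithm 1 on $\mathbf A^\top\mathbf b$, with error $\epsilon'$ and failure rate $\delta/2$.
> 3. Set $\mathbf s_0:=\mathrm{ridge}(\mathbf y)$, and $\mathbf s_{k+1}:=\mathbf s_0+\lambda\cdot\mathrm{ridge}(\mathbf s_k)$ for $k=0,\dots,q-1$.
> 4. Return $\mathbf s_q$.

**Corollary 4.1** ([FMMS16, Corollary 1.3]). *Assume (1), fix $c_3\ge2$ and $c_4\ge100$, and run step 3 with precision $\epsilon'/2$. Algorithm 2 makes $O(\gamma^{-2}\log(\kappa/\epsilon))$ ridge regression calls, and $\|\mathbf s_q-\mathbf x^*\|_{\mathbf A^\top\mathbf A}\le\epsilon\|\mathbf b\|$ with probability at least $1-\delta$.*

*Proof.* Theorem 3.2 gives the call count. With probability at least $1-\delta$ every subroutine succeeds, and we assume this. Take $\|\mathbf b\|=1$, and put $\mathbf N=\lambda\mathbf H^{-1}$ and $\eta=\epsilon'\sqrt\kappa$. Note that $11(q+1)\eta\le\epsilon/4$.

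In the $\mathbf H$-norm, $\mathbf N$ has norm at most $1$, and at most $1/2$ on the range of $\mathbf P$. That range contains $\mathbf x^*$, and so $\|\mathbf x^*\|_{\mathbf H}^2\le2\|\mathbf A\mathbf x^*\|^2\le2$. The vectors $\mathbf z_k=(\mathbf I-\mathbf N^{k+1})\mathbf x^*$ therefore satisfy
$$\mathbf z_0=\mathbf H^{-1}\mathbf P\mathbf A^\top\mathbf b,\qquad\mathbf z_{k+1}=\mathbf z_0+\mathbf N\mathbf z_k,\qquad\|\mathbf z_k\|_{\mathbf H}\le\sqrt2,\qquad\|\mathbf z_q-\mathbf x^*\|_{\mathbf H}\le\frac{2^{-q}}{\sqrt2}\le\frac{\epsilon}{\sqrt2}.$$

We show by induction that $E_k=\|\mathbf s_k-\mathbf z_k\|_{\mathbf H}\le11(k+1)\eta$. Theorem 3.2 gives $\|\mathbf H^{-1}\mathbf y-\mathbf z_0\|_{\mathbf H}\le\eta$, so $E_0\le\eta+\epsilon'(\sqrt2+\eta)\le3\eta$ by (2).

If the claim holds for some $k<q$, then $\|\mathbf s_k\|_{\mathbf H}\le2$. The next solve contributes error at most $\lambda\epsilon'\|\mathbf s_k\|_{\mathbf H^{-1}}\le\epsilon'\|\mathbf s_k\|_{\mathbf H}\le2\eta$. The two roundings act on vectors of $\mathbf H$-norm at most $3$, with relative error at most $\sqrt{1+\kappa}\,\epsilon'/2\le\eta$ in that norm. Hence $E_{k+1}\le E_0+E_k+2\eta+6\eta\le E_k+11\eta$.

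Finally, $\|\mathbf s_q-\mathbf x^*\|_{\mathbf A^\top\mathbf A}\le\|\mathbf s_q-\mathbf x^*\|_{\mathbf H}\le\epsilon/4+\epsilon/\sqrt2\le\epsilon$. ∎

## 5 Analyzing the majority iteration

It remains to prove Lemma 3.1. Section 5.1 treats a single coin, and Section 5.2 adds the errors.

### 5.1 Counting coin tosses

Let $g_0(x)=x-\frac12$ and $g_k=m_k-m_{k-1}$ for $k\ge1$. Since $m_0(x)=x$, we have $m_k=\frac12+g_0+\dots+g_k$.

**Lemma 5.1.** *For $x\in[0,1]$ and $k\ge0$:*

- **(a)** $g_{k+1}(x)=\frac{2k+1}{2k+2}\cdot4x(1-x)\cdot g_k(x)$.
- **(b)** $|g_k(x)|\le\frac1{2k+2}$.
- **(c)** $|m_k(x)-\operatorname{step}(x)|\le\frac12\big(4x(1-x)\big)^k$.

*Proof.* (a) Two more tosses overturn the majority of $2k-1$ tosses exactly when the score was $k$ to $k-1$ and both new tosses go to the trailing side. Subtracting the probability that heads loses the lead from the probability that it gains the lead,
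$$g_k(x)=\binom{2k-1}{k}\Big(x^{k+1}(1-x)^k-x^k(1-x)^{k+1}\Big)=\binom{2k}{k}x^k(1-x)^k\Big(x-\frac12\Big). \tag{5}$$
The last expression is also correct for $k=0$. Now use $\binom{2k+2}{k+1}=4\cdot\frac{2k+1}{2k+2}\binom{2k}{k}$.

(b) The multiplier in (a) lies in $[0,1]$, so $g_0(x),\dots,g_k(x)$ share a sign and do not increase in absolute value. Thus $(k+1)|g_k(x)|\le|m_k(x)-\frac12|$. This is at most $\frac12$ because $m_k(x)$ is a probability.

(c) Let $x<1/2$. Heads wins in half of the $2^{2k+1}$ outcomes, and each of these has probability at most $x^{k+1}(1-x)^k$. So $m_k(x)\le x\,(4x(1-x))^k$. For $x\ge1/2$, exchange heads and tails. ∎

### 5.2 Absorbing the errors

Part (a) says that the error-free iterates are $\mathbf w_k=g_k(\mathbf S)\mathbf y$ and $\mathbf s_k=m_k(\mathbf S)\mathbf y$. Round $k$ removes at least a $\frac1{2k+2}$ fraction of the error already in $\mathbf w_k$. It adds a new error proportional to $\eta\|\mathbf w_k\|$, and by (b) this carries the same factor $\frac1{2k+2}$. The proof balances the two.

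*Proof of Lemma 3.1.* If $|x-\frac12|\ge\gamma$, then $4x(1-x)\le1-4\gamma^2\le e^{-4\gamma^2}$. So (4) follows from Lemma 5.1(c).

For (3), scale so that $\|\mathbf y\|=1$, and put $\mathbf M=4\mathbf S(\mathbf I-\mathbf S)$, so that $\|\mathbf M\|\le1$. Apart from a scalar factor of at most $4$, the vector $\mathbf w_{k+1}$ comes from $\mathbf w_k$ in four stages: two calls and two roundings. Each stage applies one of the contractions $\mathbf I-\mathbf S$, $\mathbf S$ or $\mathbf I$, with error at most $\eta$ times the norm of its input. Therefore
$$\Big\|\mathbf w_{k+1}-\frac{2k+1}{2k+2}\mathbf M\mathbf w_k\Big\|\le4\big((1+\eta)^4-1\big)\|\mathbf w_k\|\le20\eta\|\mathbf w_k\|. \tag{6}$$

We prove by induction on $k\le q$ that
$$\|\mathbf w_k-g_k(\mathbf S)\mathbf y\|\le40\eta\qquad\text{and}\qquad\|\mathbf s_k-m_k(\mathbf S)\mathbf y\|\le50(k+1)\eta .$$
For $k=0$ the two errors are at most $3\eta$ and $\eta$. Suppose both bounds hold for some $k<q$. By Lemma 5.1(b) and $(q+1)\eta\le1/100$, we have $\|\mathbf w_k\|\le\frac1{2k+2}+40\eta\le\frac1{k+1}$. Lemma 5.1(a) and (6) now give
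$$\|\mathbf w_{k+1}-g_{k+1}(\mathbf S)\mathbf y\|\le\frac{2k+1}{2k+2}\cdot40\eta+\frac{20\eta}{k+1}=40\eta. \tag{7}$$

It follows that $\mathbf s_k+\mathbf w_{k+1}$ is within $50(k+1)\eta+40\eta\le1$ of $m_{k+1}(\mathbf S)\mathbf y$, a vector of norm at most $1$. Rounding this sum thus costs at most $2\eta$, and the error of $\mathbf s_{k+1}$ is at most $50(k+2)\eta$. This completes the induction, and the case $k=q$ is (3). ∎
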